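\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\T}{\mathcal{T}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Rates and Learning-Rate Tolerance of Optimistic Policy Iteration for Multi-Agent MDPs with Kullback-Leibler Control Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper strengthens the convergence theorem of Nakhleh, Eksin and Ekin for optimistic policy iteration with $m$-step rollouts and a Kullback-Leibler (KL) control cost. We remove the condition on the initial value function and prove a finite-time bound. With a common learning rate, its leading term after $k$ iterations is $L/((1-\gamma)\sqrt{\mu k})$ up to constants and logarithms, where $\mu=1+\gamma+\dots+\gamma^{m-1}$ and $L$ depends only on the uncontrolled dynamics. This term does not involve the state costs, and no deterministic common learning rate improves its order. We also study state-dependent learning rates. Convergence holds on every problem for all Robbins-Monro rates if and only if $\gamma+\dots+\gamma^m\le1$. For every $\gamma$ and $m$, it holds when the rates of neighboring states differ by at most an explicit factor larger than $1/\gamma$. For $m\ge1/(1-\gamma)$, the largest tolerable factor is $1+\Theta(1-\gamma)$ as $\gamma\to1$.
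\end{abstract}

\section{Introduction}

In the gridworld Stag-Hare game \cite{kappen}, two hunters drift at random unless they pay to steer. Their shared cost has a part that depends on where both of them stand, and a KL penalty for departing from the random drift. For such problems, Nakhleh, Eksin and Ekin \cite{nee} proposed the scheme \texttt{KLC-OPI}. The agents compute the greedy joint policy, simulate it for $m$ steps from each joint state, and move their value estimates toward the simulated returns. Theorem 4.4 of \cite{nee} asserts asymptotic convergence when the initial estimate satisfies $\T V_0\le V_0$ and each state's learning rate is of order $1/k$. It leaves open how long the hunters have to simulate. One may also ask whether they can safely learn faster at some positions than at others.

We answer the first question with a high-probability bound that is valid from any $V_0$ (Theorem~\ref{thm:main}(b)). Up to logarithms, the value error decays like $k^{-1/2}$ and the excess cost of the policy like $k^{-1}$. The leading term of the value bound is optimal for the scheme in the discount factor, the rollout length and the uncontrolled dynamics (Theorem~\ref{thm:lower}).

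The second question calls for a correction. The proof of \cite[Proposition 4.6]{nee} exchanges the learning-rate matrix with the policy matrix, which is justified when all states share one rate. With unrestricted state-wise rates, the assertion holds on every problem exactly when $\gamma+\dots+\gamma^m\le1$ (Theorems~\ref{thm:main}(a) and~\ref{thm:fail}). For $m=2$ this means $\gamma\le(\sqrt5-1)/2$. Outside this range we prove convergence under a bound on the ratio of neighboring rates, and we show that the bound has the right order for long rollouts. The same method handles asynchronous evaluation with nonuniform sampling (Corollary~\ref{cor:async}).

\section{Related Work and Contributions}

\subsection{Optimistic Policy Iteration with Unequal Learning Rates}

Tsitsiklis \cite{tsitsiklis} proved convergence of Monte Carlo optimistic policy iteration (OPI) with a common rate by tracking the Bellman residual, and we track the same quantity. Winnicki and Srikant \cite{winnicki} obtain convergence using lookahead. Unequal update frequencies can produce cycles \cite[Example 5.12]{ndp}. For Monte Carlo returns, Delattre and Fournier \cite{df} prove convergence under arbitrary Robbins-Monro rates when $\gamma<1/2$, and give a counterexample when $\gamma>1/2$. Our treatment of the case $\gamma+\dots+\gamma^m\le1$ adapts their idea of bounding one side of the error first. Oliviers and Vinnicombe \cite{ov} allow arbitrary state frequencies in an action-value scheme whose actions are sampled uniformly.

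The closest work is that of Chen \cite{chen}, on Monte Carlo OPI with a fixed sampling distribution. It proves convergence near uniform sampling, and shows that small departures from uniformity can cause cycling when $\gamma$ is close enough to one. Its first version sketches a commutator estimate for frequency ratios below $1/\gamma$ and asks whether that condition can be weakened. We use this estimate in our finite-time bound. In the KL setting we go beyond $1/\gamma$ for every $\gamma$ and $m$, by a barrier argument (Proposition~\ref{prop:barrier}) that allows history-dependent rates and compares only neighboring states. Our counterexample limits how far any such condition can go.

\subsection{KL Control and Finite-Time Analysis}

The Boltzmann form of the greedy policy is due to Todorov \cite{todorov}. Fast rates for online KL control appear in \cite{neu}, and error propagation for regularized modified policy iteration is studied in \cite{geist}. We use the standard device of subtracting an averaged noise process under rescaled linear step sizes, as in \cite{wainwright}. Our variance bound rests on the telescoping behind the zero-variance property of optimal path integral control \cite{thijssen}. It makes the leading term of the simulation cost quadratic in $1/(1-\gamma)$, whereas the return variance of a general MDP leads to a cubic dependence \cite{azar}.

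\section{Multi-Agent MDPs With KL Control Cost}

\subsection{Joint Policies and the One-Step Cost}

There are $n$ agents, a finite joint state space $\St=\St_1\times\dots\times\St_n$, uncontrolled dynamics $P_0(s'|s)=\prod_iP_{i,0}(s_i'|s)$, a state cost $C:\St\to\mathbb R$ and a discount factor $\gamma\in(0,1)$. We call $s'$ a successor of $s$, and write $s\to s'$, if $P_0(s'|s)>0$. A joint policy $\pi$ is a stochastic matrix that vanishes wherever $P_0$ does. Let $D(\pi\|\pi')$ be the vector of KL divergences between the rows of $\pi$ and $\pi'$. The one-step cost of $\pi$ is $C+D(\pi\|P_0)$, and $V^\pi$ is its expected discounted sum.

Throughout, $\|\cdot\|$ is the maximum norm or the induced matrix norm, and $\lesssim$ hides an absolute constant. For a rollout length $m\ge1$, put
\[
\mu=\sum_{t=0}^{m-1}\gamma^t,\qquad \theta=1-\gamma^m=(1-\gamma)\mu,\qquad L=1+\max_{s\to s'}\ln\frac1{P_0(s'|s)}.
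\]
Then $\gamma\mu=\gamma+\dots+\gamma^m$, $m\gamma^m\le\mu$, and $0\le D(\pi\|P_0)\le L$. If all positive entries of the matrices $P_{i,0}$ are at least $p$, then $L\le1+n\ln(1/p)$.

\subsection{The KL Bellman Operators}

Let $\T^\pi V=C+D(\pi\|P_0)+\gamma\pi V$, and define
\begin{equation}\label{eq:boltz}
\T V(s)=C(s)-\ln\sum_{s'}P_0(s'|s)e^{-\gamma V(s')},\qquad
\pi_V(s'|s)=P_0(s'|s)\,e^{\T V(s)-C(s)-\gamma V(s')}.
\end{equation}
Substitution gives
\begin{equation}\label{eq:gap}
\T^\pi V=\T V+D(\pi\|\pi_V).
\end{equation}
Thus $\T$ is the optimal Bellman operator and $\pi_V$ is the greedy policy. The operator $\T$ is a monotone $\gamma$-contraction. Its fixed point is the optimal value $V^*$, and $\pi^*=\pi_{V^*}$ is the optimal policy.

\begin{lemma}\label{lem:smooth}
If $z=\gamma\max_{s':\,s\to s'}|V(s')-W(s')|$, then $D(\pi_V\|\pi_W)(s)\le\min\{z^2/2,\,2z\}\le z^{3/2}$. Moreover,
\[
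\|\pi_V-\pi^*\|\le\|V-V^*\|,\qquad \|V^{\pi_V}-V^*\|\le\frac{\|V-V^*\|^2}{2(1-\gamma)}.
\]
\end{lemma}
\begin{proof}
Let $Z=\gamma(W-V)(s')$ with $s'\sim\pi_V(\cdot|s)$. The divergence equals $\E Z+\ln\E e^{-Z}$. This is at most $2z$, and at most $z^2/2$ by Hoeffding's lemma. The other two claims follow from Pinsker's inequality and from $V^{\pi_V}-V^*=(I-\gamma\pi_V)^{-1}D(\pi_V\|\pi^*)$, which is a consequence of \eqref{eq:gap}.
\end{proof}

\section{The \texttt{KLC-OPI} Scheme}

\subsection{The Scheme Description}

All agents start from the same deterministic $V_0$ and so keep the same estimate $V_k$. At iteration $k$ they compute $\pi_k=\pi_{V_k}$ and simulate a path $s=s_0,\dots,s_m$ of $\pi_k$ from each state $s$. They then set
\begin{equation}\label{eq:scheme}
G_k(s)=\sum_{t=0}^{m-1}\gamma^t\big(C+D(\pi_k\|P_0)\big)(s_t)+\gamma^mV_k(s_m),\qquad V_{k+1}=V_k+A_k(G_k-V_k).
\end{equation}
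The diagonal matrix $A_k$ has entries $\alpha_k(s)\in[0,1]$, which may depend on the history $\F_k$ before these rollouts. For $\kappa\ge1$, we call the rates \emph{$\kappa$-balanced} if
\[
\alpha_k(s)/\kappa\le\alpha_k(s')\le\kappa\,\alpha_k(s)\qquad\text{for all $k$ and all } s\to s'.
\]

\begin{remark}
As in the analysis of \cite{nee}, the returns must be unbiased, so each path must follow the joint policy. Independent draws from the agents' marginals do not in general have this law. A shared random seed is enough to obtain it. Paths from different starting states may be coupled in any way.
\end{remark}

For a vector $V$, write $\Delta=V-V^*$, $\delta=\T V-V$, $f=\T V-V^*$ and $M=\sum_{t<m}(\gamma\pi_V)^t$. A subscript $k$ means evaluation at $V_k$. Contraction gives $\|\Delta\|\le\|\delta\|/(1-\gamma)$. The mean return is $F(V)=(\T^{\pi_V})^mV$. Expanding the affine map $\T^{\pi_V}$ around $V$ and around $V^*$ yields
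\begin{equation}\label{eq:F}
F(V)=V+M\delta=V^*+\gamma^m\pi_V^m\Delta+M\,D(\pi_V\|\pi^*).
\end{equation}
By Lemma~\ref{lem:smooth} and $\|\pi_V^m-(\pi^*)^m\|\le m\|\pi_V-\pi^*\|$, it follows that
\begin{equation}\label{eq:lin}
F(V)=V^*+\gamma^m(\pi^*)^m\Delta+r,\qquad\|r\|\le2\mu\|\Delta\|^2.
\end{equation}
Let $u_k=M_k\delta_k$ and $\epsilon_k=G_k-F(V_k)$, so that $V_{k+1}=V_k+A_k(u_k+\epsilon_k)$ and $\E[\epsilon_k|\F_k]=0$. By induction, the vectors $V_k$, $G_k$ and $\T V_k$, like $V^*$, have norm at most
\[
B=\max\{\|V_0\|,\ (\|C\|+L)/(1-\gamma)\}\ge1.
\]

\subsection{Asymptotic and Finite-Time Convergence}

\begin{theorem}\label{thm:main}
Let $V_0$ and $m\ge1$ be arbitrary.

\textup{(a)} Suppose that $\sum_k\alpha_k(s)=\infty$ and $\sum_k\alpha_k(s)^2<\infty$ almost surely for every $s$. Then $V_k\to V^*$ and $\pi_k\to\pi^*$ almost surely if either $\gamma+\dots+\gamma^m\le1$, or the rates are $\kappa$-balanced and
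\begin{equation}\label{eq:cond}
\kappa\gamma\left(1-\frac{(\kappa-1)^2}{\kappa^2+1}\,e^{-1/(\kappa\theta)}\right)<1.
\end{equation}

\textup{(b)} Let $\kappa\gamma<1$, $\lambda=(1-\kappa\gamma)\mu$ and $a_k=2/(\lambda k+4)$. Suppose that the rates are deterministic and $\kappa$-balanced, with $a_k\le\alpha_k(s)\le2a_k$. Fix $\eta\in(0,1)$ and put $\ell_k=\ln(8|\St|(k+1)^2/\eta)$. With probability at least $1-\eta$, for all $k\ge1$,
\begin{equation}\label{eq:rate}
\|V_k-V^*\|\lesssim\mathcal E_k:=L\sqrt{\frac{\ell_k}{(1-\gamma)\lambda k}}+\left(\frac{B}{(1-\gamma)\lambda}\right)^{3}\frac{\ell_k}{k},
\qquad\|V^{\pi_k}-V^*\|\lesssim\frac{\mathcal E_k^2}{1-\gamma}.
\end{equation}
\end{theorem}

Condition \eqref{eq:cond} holds for all $\kappa\le1/\gamma$ and, by continuity, on an interval beyond $1/\gamma$. For $\kappa=1$, the leading term of $\mathcal E_k$ is $L\sqrt{\ell_k}/((1-\gamma)\sqrt{\mu k})$. When $m\le1/(1-\gamma)$, it falls below $\varepsilon$ after $\widetilde O(L^2(1-\gamma)^{-2}\varepsilon^{-2})$ simulated transitions per state. The costs and $V_0$ enter only the term of order $1/k$, which we have not optimized.

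We start with an averaging lemma and a bound on the rollout variance.

\begin{lemma}\label{lem:avg}
Let $\alpha_k\in[0,1]$ be $\F_k$-measurable, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$ almost surely. Let $\xi_k$ be uniformly bounded martingale differences. If $x_{k+1}\le(1-\alpha_k)x_k+\alpha_k(y_k+\xi_k)$, then $\limsup x_k\le\limsup y_k$ almost surely.
\end{lemma}
\begin{proof}
The sequence $w_{k+1}=(1-\alpha_k)w_k+\alpha_k\xi_k$, $w_0=0$, tends to zero almost surely \cite[Lemma 12]{df}. The difference $x_k-w_k$ satisfies the inequality without noise, and $\sum\alpha_k=\infty$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:var}
For every $s$, $\E[\epsilon_k(s)^2|\F_k]\le2\mu L^2+2\mu^2\|\delta_k\|^2$.
\end{lemma}
\begin{proof}
Let $\zeta_t=\gamma V_k(s_{t+1})-\gamma(\pi_kV_k)(s_t)$. The one-step cost of $\pi_k$ is $\T V_k-\gamma\pi_kV_k$, so the return telescopes:
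\begin{equation}\label{eq:tele}
G_k(s)=V_k(s)+\sum_{t<m}\gamma^t\delta_k(s_t)+\sum_{t<m}\gamma^t\zeta_t.
\end{equation}
The first sum is at most $\mu\|\delta_k\|$ in absolute value. The $\zeta_t$ are martingale differences along the path. By \eqref{eq:boltz}, the variance of $\zeta_t$ given $s_t$ is that of $\ln X$, where $X=\pi_k(s_{t+1}|s_t)/P_0(s_{t+1}|s_t)$. Transitions with $X\ge1$ contribute at most $(L-1)^2$ to $\E\ln^2X$. The others contribute at most $\sum_{s'}P_0(s'|s_t)\sup_{0<x<1}x\ln^2x\le1$. So the second sum has variance at most $\mu L^2$.
\end{proof}

The smoothness of the Boltzmann policy gives a recursion that controls the residual from both sides.

\begin{lemma}\label{lem:rec}
Let the rates be $\kappa$-balanced, and put $\tilde\pi_k(s'|s)=\pi_k(s'|s)\alpha_k(s')/\alpha_k(s)$, with $0/0=1$. Then
\begin{align}
f_{k+1}&=f_k+A_k\big(\gamma\tilde\pi_k(u_k+\epsilon_k)-b_k\big),\label{eq:frec}\\
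\delta_{k+1}&=\delta_k+A_k\big(-\delta_k+\gamma^m\pi_k^m\delta_k+\gamma(\tilde\pi_k-\pi_k)u_k+(\gamma\tilde\pi_k-I)\epsilon_k-b_k\big),\label{eq:drec}
\end{align}
where $0\le b_k(s)\le(2\kappa\gamma B)^{3/2}\sqrt{\alpha_k(s)}$.
\end{lemma}
\begin{proof}
By \eqref{eq:gap}, $\T V_{k+1}=\T V_k+\gamma\pi_k(V_{k+1}-V_k)-D(\pi_k\|\pi_{k+1})$. We have $\pi_kA_k=A_k\tilde\pi_k$. The value of a successor of $s$ changes by at most $2\kappa B\alpha_k(s)$, so Lemma~\ref{lem:smooth} lets us write $D(\pi_k\|\pi_{k+1})=A_kb_k$ with the stated bound. This proves \eqref{eq:frec}. For \eqref{eq:drec}, subtract $V_{k+1}-V_k$ and use $(I-\gamma\pi_k)u_k=\delta_k-\gamma^m\pi_k^m\delta_k$.
\end{proof}

Unequal rates feed the residual through the term $\gamma(\tilde\pi_k-\pi_k)u_k$. This term can stay at its worst-case size only while $f_k$ keeps moving in one direction, and $f_k$ has a limited range. The next proposition exploits this.

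\begin{proposition}\label{prop:barrier}
Assume the summability conditions of Theorem~\ref{thm:main}(a).

\textup{(i)} Almost surely, $\liminf_k\Delta_k(s)\ge0$ for every $s$.

\textup{(ii)} Let the rates be $\kappa$-balanced. Fix a state $s$ and $R>0$, and put $Y=\gamma\mu R$ and $\bar f=\gamma R/(1-\gamma)$. Suppose that $\psi\in C^2(\mathbb R)$ satisfies
\begin{equation}\label{eq:barrier}
Y\,\big|\rho\,(1-\psi'(x))-1\big|\le\psi(x)
\end{equation}
for all $x\in[0,\bar f]$ and all possible ratios $\rho=\alpha_k(s')/\alpha_k(s)$ with $s\to s'$. Then, almost surely on the event $\{\limsup\|\delta_k\|\le R\}$,
\[
\limsup_k|\delta_k(s)|\le\gamma^mR+\max_{[0,\bar f]}\psi.
\]
\end{proposition}
\begin{proof}
(i) By \eqref{eq:F}, $F(V)-V^*\ge-\gamma^m\|\Delta^-\|$, where $\Delta^-$ is the negative part. Lemma~\ref{lem:avg}, applied to each $-\Delta_k(s)$, shows that $c=\limsup\|\Delta_k^-\|$ satisfies $c\le\gamma^mc$. Hence $c=0$.

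(ii) On the stated event, $\limsup\gamma\|u_k\|\le Y$. By (i) and $\|f\|\le\gamma\|\Delta\|$, all limit points of $f_k(s)$ lie in $[0,\bar f]$. Let $\phi_k=\delta_k(s)-\psi(f_k(s))$ and $p_k=\psi'(f_k(s))$. Since $\alpha_k(s)\to0$, Lemma~\ref{lem:rec} and Taylor's formula give
\[
\phi_{k+1}-\phi_k=\alpha_k(s)\Big(\big[-\delta_k+\gamma^m\pi_k^m\delta_k+\gamma\big((1-p_k)\tilde\pi_k-\pi_k\big)u_k\big](s)+\xi_k+o(1)\Big),
\]
where the $\xi_k$ are uniformly bounded martingale differences. By \eqref{eq:barrier}, the third term in the square bracket is at most $\psi(f_k(s))+o(1)$ in absolute value. The bracket is therefore at most $-\phi_k+\gamma^mR+o(1)$, and Lemma~\ref{lem:avg} gives $\limsup\phi_k\le\gamma^mR$.

For the other sign, take $\phi_k=-\delta_k(s)-\psi(\bar f-f_k(s))$ and $p_k=\psi'(\bar f-f_k(s))$. The same expansion holds with the square bracket negated, and it leads to the same conclusion.
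\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:main}(a))]
By Lemma~\ref{lem:smooth}, it suffices to prove $V_k\to V^*$.

Suppose first that $\gamma\mu\le1$, and let $c=\limsup\|\Delta_k\|$. By Proposition~\ref{prop:barrier}(i), all limit points of $V_k$ lie in the compact set $\mathcal K=\{V:0\le\Delta\le c\}$. Lemma~\ref{lem:avg} and the continuity of $F$ give $V\in\mathcal K$ and $s$ with $(F(V)-V^*)(s)\ge c$. On $\mathcal K$ we have $f\le\gamma c$ and $\delta=f-\Delta\le\gamma c$, so
\[
F(V)-V^*=f+\sum_{t=1}^{m-1}\gamma^t\pi_V^t\delta\le\gamma\mu c.
\]
If $c>0$, then $\gamma\mu=1$, hence $m\ge2$, and equality holds term by term at $s$. Since $\T V(s)$ is strictly increasing in the value of each successor $s'$, the equality $f(s)=\gamma c$ forces $\Delta(s')=c$. The equality $\delta(s')=\gamma c$ forces $\Delta(s')=0$. This contradiction shows that $c=0$.

Now let the rates be $\kappa$-balanced. For rational $R>0$, set
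\[
p(x)=\frac{(\kappa-1)^2}{\kappa^2+1}e^{-x/(\kappa Y)},\qquad\psi(x)=Y\big(\kappa(1-p(x))-1\big).
\]
Then $\psi'=p\ge0$. For $x\ge0$ we have $(1-p(x))(\kappa+1/\kappa)\ge2$, which gives \eqref{eq:barrier} for all $\rho\in[1/\kappa,\kappa]$. By Proposition~\ref{prop:barrier}(ii), almost surely, every rational $R>\limsup\|\delta_k\|$ satisfies
\begin{equation}\label{eq:shrink}
\limsup\|\delta_k\|\le\gamma^mR+\psi(\bar f)=\Big(1-\mu\big[1-\kappa\gamma(1-p(\bar f))\big]\Big)R.
\end{equation}
Since $\bar f/Y=1/\theta$, the factor in front of $R$ does not depend on $R$, and it is below one by \eqref{eq:cond}. Letting $R$ decrease to $\limsup\|\delta_k\|$ shows that $\delta_k\to0$. Hence $\Delta_k\to0$.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:main}(b))]
Note that $\lambda\le\theta\le1$ and $1-\lambda a_k/2\le a_{k+1}/a_k$. If $\vartheta\in[\lambda,1]$ and $y_k/a_k$ is positive and nondecreasing, induction therefore gives
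\begin{equation}\label{eq:ind}
x_0\le2y_0,\quad x_{k+1}\le(1-\vartheta a_k)x_k+\vartheta a_ky_k\ \text{ for all }k\quad\Longrightarrow\quad x_k\le2y_k\ \text{ for all }k.
\end{equation}

\emph{Step 1: a global bound on the residual.} Let $W_0=0$ and $W_{k+1}=(I-A_k)W_k+A_k(\gamma\tilde\pi_k-I)\epsilon_k$. Each $W_k(s)$ is a sum of martingale differences bounded by $4B$, with deterministic weights. The sum $x_k$ of the squared weights obeys $x_{k+1}\le(1-a_k)x_k+4a_k^2$, so $x_k\le8a_k$ by \eqref{eq:ind}. The Azuma-Hoeffding inequality and a union bound show that the event
\[
\Omega=\{\|W_k\|\le16B\sqrt{a_k\ell_k}\ \text{ for all }k\}
\]
has probability at least $1-\eta/2$.

In \eqref{eq:drec} we have $\|\gamma^m\pi_k^m+\gamma(\tilde\pi_k-\pi_k)M_k\|\le\gamma^m+\gamma(\kappa-1)\mu=1-\lambda$ and $\|b_k\|\le4B^{3/2}\sqrt{a_k}$. Bounding each coordinate gives, on $\Omega$,
\[
\|\delta_{k+1}-W_{k+1}\|\le(1-\lambda a_k)\|\delta_k-W_k\|+40a_kB^{3/2}\sqrt{a_k\ell_k}.
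\]
Since $\|\delta_0\|\le2B$ and $a_0=1/2$, \eqref{eq:ind} yields
\begin{equation}\label{eq:crude}
\|\delta_k\|^2\lesssim z_k:=B^3a_k\ell_k/\lambda^2\qquad\text{on }\Omega.
\end{equation}

\emph{Step 2: the linear part of the error.} By \eqref{eq:lin},
\[
\Delta_{k+1}=J_k\Delta_k+A_k(\epsilon_k+r_k),\qquad J_k=I-A_k+\gamma^mA_k(\pi^*)^m.
\]
The matrix $J_k$ is deterministic, and $\|J_k\|\le1-\theta a_k$. Let $X_0=0$ and $X_{k+1}=J_kX_k+A_k\epsilon_k$. For fixed $k$ and $s$, we have $X_k(s)=\sum_{j<k}w_j^\top\epsilon_j$ with deterministic vectors $w_j$ satisfying
\[
\|w_j\|_1\le\omega_j:=2a_j\prod_{i=j+1}^{k-1}(1-\theta a_i).
\]
From $a_j(1-\theta a_{j+1})\le a_{j+1}$ we get $\omega_j\le2a_{k-1}\le3a_k$. By \eqref{eq:ind}, $\sum_j\omega_j\lesssim1/\theta$ and $\sum_j\omega_jz_j\lesssim z_k/\theta$. The increments $w_j^\top\epsilon_j$ are thus bounded by $6Ba_k$. On $\Omega$, Minkowski's inequality, Lemma~\ref{lem:var} and \eqref{eq:crude} bound the sum of their conditional variances by
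\[
\sum_{j<k}\omega_j^2\big(2\mu L^2+2\mu^2\|\delta_j\|^2\big)\lesssim\frac{a_k(L^2+\mu z_k)}{1-\gamma}.
\]
Freedman's inequality \cite{freedman} states that a martingale $X$ started at zero, with increments bounded by $c$ and predictable variation $\langle X\rangle$, satisfies $\mathbb P(|X|\ge\sqrt{2v\ell}+c\ell,\ \langle X\rangle\le v)\le2e^{-\ell}$. Apply it with $\ell=\ell_k$, take a union bound, and use $Ba_k\ell_k\le z_k$. On $\Omega$, outside an event of probability at most $\eta/2$,
\[
\|X_k\|\lesssim L\sqrt{\frac{a_k\ell_k}{1-\gamma}}+\frac{z_k}{1-\gamma}\qquad\text{for all }k.
\]

\emph{Step 3: the remainder.} On $\Omega$, \eqref{eq:lin} and \eqref{eq:crude} give $\|r_k\|\lesssim\theta z_k/(1-\gamma)^3$. Also,
\[
\|\Delta_{k+1}-X_{k+1}\|\le(1-\theta a_k)\|\Delta_k-X_k\|+2a_k\|r_k\|.
\]
Since $\|\Delta_0\|\le2B$, \eqref{eq:ind} yields $\|\Delta_k-X_k\|\lesssim z_k/(1-\gamma)^3$. With $a_k\le2/(\lambda k)$ this proves the value bound. The policy bound follows from Lemma~\ref{lem:smooth}.
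\end{proof}

\section{The Asynchronous Scheme with Nonuniform Sampling}

In \texttt{ASYNC-KLC-OPI}, only the states in a random set $\mathcal D_k$ are updated at iteration $k$. We let $\mathcal D_k$ be independent of the past and of the rollouts, with $\mathbb P(s\in\mathcal D_k)=h(s)>0$. The selected states use a common deterministic rate $a_k\in(0,1]$, with $\sum a_k=\infty$ and $\sum a_k^2<\infty$. Corollary 5.2 of \cite{nee} concerns constant $h$. Because the ratios $h(s')/h(s)$ do not change over time, condition \eqref{eq:cond} can be relaxed further.

\begin{corollary}\label{cor:async}
Let $\kappa=\max h/\min h$ and $\chi=(\kappa-1)/(\kappa+1)$. If $\gamma\mu\le1$ or $\kappa\gamma(1-\chi e^{-1/(\kappa\theta)})<1$, then \texttt{ASYNC-KLC-OPI} converges to $V^*$ and $\pi^*$ almost surely from every $V_0$.
\end{corollary}
\begin{proof}
As in \cite{nee}, write the update as $V_{k+1}=V_k+A_k(u_k+\epsilon_k)$ with
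\[
\alpha_k(s)=a_kh(s),\qquad\epsilon_k(s)=\one\{s\in\mathcal D_k\}(G_k-V_k)(s)/h(s)-u_k(s).
\]
The iterates remain bounded by $B$, and $\epsilon_k$ is a bounded martingale difference. Lemma~\ref{lem:rec} holds with $B/\min h$ in place of $B$. So Proposition~\ref{prop:barrier} and the argument for $\gamma\mu\le1$ apply.

For the second condition, fix $s$. Its ratios lie between $\rho_-=\min h/h(s)$ and $\rho_+=\kappa\rho_-\le\kappa$. Let $\bar p=1-2/(\rho_-+\rho_+)$, so that $|\bar p|\le\chi$. Define
\begin{align*}
p(x)&=\bar p\,e^{-x/(\rho_+Y)},&\psi(x)&=Y\big(\rho_+(1-p(x))-1\big)&&\text{if }\bar p\ge0,\\
p(x)&=\bar p\,e^{-(\bar f-x)/(\rho_-Y)},&\psi(x)&=Y\big(1-\rho_-(1-p(x))\big)&&\text{if }\bar p<0.
\end{align*}
In both cases $\psi'=p$. On $[0,\bar f]$ we have $p\le\bar p$ in the first case and $p\ge\bar p$ in the second, which gives \eqref{eq:barrier}. Also $\psi=Y\chi$ at the endpoint where $p=\bar p$. Hence
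\[
\max_{[0,\bar f]}\psi\le Y\chi+\int_0^{\bar f}\chi e^{-x/(\kappa Y)}\,dx=Y\big(\kappa(1-\chi e^{-1/(\kappa\theta)})-1\big),
\]
and we conclude as in \eqref{eq:shrink}.
\end{proof}

When $\gamma$ is close to one and $\gamma^m$ is small, the corollary admits $\kappa=1+1.22(1-\gamma)$. It thus improves on $1/\gamma$ already at first order in $1-\gamma$.

\section{Lower Bounds and Counterexamples}

Both examples have $n=1$, so they meet the structural assumptions of \cite{nee}.

\subsection{A Two-State MDP: Optimality of the Leading Term}

\begin{theorem}\label{thm:lower}
For every $\gamma$, $m$ and $L\ge1+\ln10$, there is a two-state KL MDP with this value of $L$ and the following property. Run \eqref{eq:scheme} with independent rollouts and any deterministic common rates $\alpha_k\in[0,1]$. Then, for at least one $V_0\in\{V^*,V^*+\one\}$,
\[
\limsup_{k\to\infty}\sqrt k\,\big(\E\|V_k-V^*\|^4\big)^{1/4}\ge\frac{L}{16(1-\gamma)\sqrt\mu}.
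\]
\end{theorem}

Theorem~\ref{thm:main}(b), with $\kappa=1$ and $\eta=k^{-4}$, matches this up to a factor of order $\sqrt{\ln k}$.

\begin{proof}
Let $p=e^{1-L}$ and $\Lambda=\ln((1-p)/p)\ge L/2$. Let both rows of $P_0$ be $(p,1-p)$, and let $C=(0,\Lambda/\gamma)$. Then $V^*(2)-V^*(1)=\Lambda/\gamma$, and both rows of $\pi^*$ are $(\frac12,\frac12)$. We may assume that the limit superior is finite for both starting points.

With the same randomness, the two runs use the same policies and differ by $\Pi_k\one$, where $\Pi_k=\prod_{j<k}(1-\theta\alpha_j)>0$. Hence $\Pi_k=O(k^{-1/2})$. Since $\sqrt8>2$, it follows that $\Pi_{8k}\le\Pi_k/2$ for infinitely many $k$. Take such a $k$ and either run, and let a bar denote the average over the two states. By \eqref{eq:lin},
\[
\bar\Delta_{8k}=\frac{\Pi_{8k}}{\Pi_k}\bar\Delta_k+\sum_{j=k}^{8k-1}w_j(\bar\epsilon_j+\bar r_j),\qquad w_j=\frac{\alpha_j\Pi_{8k}}{\Pi_{j+1}},\qquad\theta\sum_jw_j=1-\frac{\Pi_{8k}}{\Pi_k}\in[\tfrac12,1].
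\]
The terms $\bar r_j$ contribute $O(1/k)$ in root mean square. The remaining terms are orthogonal, and $\sum_jw_j^2\ge1/(28\theta^2k)$ by Cauchy-Schwarz.

At $V^*$, formula \eqref{eq:tele} has $\delta=0$ and $\zeta_t=\pm\Lambda/2$. The conditional variance is continuous in $V_j$, and $V_j\to V^*$ boundedly in probability. Therefore $\E\bar\epsilon_j^2\to\frac{\Lambda^2}8\sum_{t<m}\gamma^{2t}\ge\mu\Lambda^2/16$. We obtain $\limsup_k8k\,\E\bar\Delta_{8k}^2\ge\mu\Lambda^2/(56\theta^2)$, which implies the claim.
\end{proof}

\subsection{A Ring MDP: Failure Under Unequal Learning Rates}

\begin{theorem}\label{thm:fail}
Let $c_0=3\cdot10^4$. Suppose that either
\begin{enumerate}
\item[\textup{(a)}] $\gamma+\dots+\gamma^m>1$ and $\kappa$ is sufficiently large, or
\item[\textup{(b)}] $\mu\ge c_0$ and $\kappa=1+c_0/\mu$.
\end{enumerate}
Then there are a KL MDP, a vector $V_0$ with $\T V_0\le V_0$, and deterministic rates $\alpha_k(s)\in(0,1]$ such that $\liminf\|V_k-V^*\|>0$ with positive probability. The rates satisfy $\alpha_k(s)=\Theta(1/k)$ and $\max_s\alpha_k(s)\le\kappa\min_s\alpha_k(s)$ for all large $k$.
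\end{theorem}

For $m\ge1/(1-\gamma)$ we have $\mu\ge(1-e^{-1})/(1-\gamma)$. Theorem~\ref{thm:main}(a) allows any $V_0$, so it too needs balanced rates only for large $k$. In this range of $m$, the largest ratio that guarantees convergence therefore lies between $1/\gamma$ and $1+2c_0(1-\gamma)$ once $\gamma$ is close to one.

In the construction, a cheap state and a costly state share the same target. When the target rises and the cheap state learns faster, the cheap state briefly looks worse, and the greedy policy selects the costly one. This raises the targets of the states upstream, and the mistake travels around a ring forever.

\begin{proof}
\emph{Step 1: parameters.} We choose $\nu>1$ and integers $1\le i_1\le i_2\le m$ with $i_1\le\mu$. Put $\tau=1/(2\mu\nu)$, $\Gamma=\sum_{i=i_1}^{i_2}\gamma^i$ and $\bar y=8\mu/(\nu-1)$. We require
\begin{equation}\label{eq:gain}
\bar w:=(1-1/\kappa)(1-e^{-\kappa i_1\tau})(\Gamma-\bar y)>e^{i_2\tau}.
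\end{equation}
In case (a), take $i_1=1$ and $i_2=m$, so that $\Gamma>1$. Then take $\nu$ large, and then $\kappa$ large.

In case (b), take $i_1=\lfloor\mu/2\rfloor$, $i_2=\lfloor\mu\rfloor$ and $\nu=129$. Here $\gamma^{i_2}\ge\gamma^{1/(1-\gamma)}\ge1/4$, so $\Gamma\ge\mu/8$, while $\bar y=\mu/16$. Also $i_1\tau\ge1/774$ and $i_2\tau\le1/258$. Thus $\bar w\ge\frac{c_0}{2\mu}\cdot\frac1{775}\cdot\frac{\mu}{16}>1.2>e^{i_2\tau}$.

Fix $w_*$ with $1<w_*<\bar we^{-i_2\tau}$. Below, $\varepsilon$ is taken small, and then $l,K,N,\beta,k_0$ are taken large in this order. The constants in $O(\cdot)$ depend only on $\gamma,m,\kappa$ and the parameters of this step.

\emph{Step 2: the MDP.} There are $N$ layers, indexed by integers modulo $N$, and layer $j$ has two states $\mathsf x_j$ and $\mathsf y_j$. From either state of layer $j+1$, $P_0$ moves to $\mathsf y_j$ with probability $(1+e^{\gamma\beta})^{-1}$, and otherwise to $\mathsf x_j$. Let $C=0$, so that $V^*=0$.

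Write $x_j=V(\mathsf x_j)/\beta$, $y_j=V(\mathsf y_j)/\beta$ and $w_j=x_j-y_j$. The greedy policy enters $\mathsf y_j$ with probability $\sigma_j=(1+e^{\gamma\beta(1-w_j)})^{-1}$. The KL cost of this move, divided by $\beta$, lies in $[0,2]$ and equals $\gamma\sigma_j+O(1/\beta)$. Both states of layer $j$ therefore have the scaled mean return
\begin{equation}\label{eq:target}
g_j=\sum_{i=1}^m\gamma^i\sigma_{j-i}+\gamma^m\big(y_{j-m}+(1-\sigma_{j-m})w_{j-m}\big)+O(1/\beta).
\end{equation}
We will use $\sigma_j+(1-\sigma_j)w_j=1+(1-\sigma_j)(w_j-1)\le1+1/(\gamma\beta)$.

\emph{Step 3: starting the wave.} Let $c=2/(1-\gamma)$, $K\ge c$ and $n_0=(l+1)m$. For $-n_0\le j<N-n_0$, initialize $y_j=c\gamma^{\max(j+lm,0)}$. Initialize $x_j=K$ if $j<-lm$, and $x_j=y_j$ otherwise. On layers $j\le-lm$ we have $\T V_0/\beta\le2+\gamma c=c$, and on the other layers $\T V_0=V_0$. Hence $\T V_0\le V_0$. All scaled iterates stay in $[0,K]$.

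In the $i$th of the first $l$ iterations, give rate $1$ to the states $\mathsf x_j$ with $-n_0+im\le j<-n_0+(i+1)m$, and rate $\varepsilon/(lK)$ to all others. With positive probability, every rollout with rate $1$ ends in an $\mathsf x$-state. Then $x_j\ge\gamma^{lm}K$ for $-m\le j<0$. For large $K$, this leaves
\begin{equation}\label{eq:start}
w_j\ge\bar we^{i_1\tau}\quad(-m\le j<0),\qquad w_j=O(\varepsilon)\quad(0\le j<N-n_0),
\end{equation}
and each $y_j$ has moved by at most $\varepsilon$. Condition on this event and restart the iteration count.

\emph{Step 4: the learning rates.} Let $t_k=\sum_{i<k}1/(i+k_0)$. For each integer $j\ge0$, let $I_j=[j\tau,(j+i_1)\tau]$ and set $d(\mathsf x_j,t)=\kappa$ for $t\in I_j$. Set $d=1$ in all other cases. Define $\alpha_k(s)=\int_{t_k}^{t_{k+1}}d(s,t)\,dt$. These rates have the stated properties.

Let $v(t)$ start at $V_0/\beta$ and have derivative $d(s,t)u_k(s)/\beta$ in coordinate $s$ for $t\in(t_k,t_{k+1})$. Then $V_k/\beta-v(t_k)=\sum_{i<k}A_i\epsilon_i/\beta$. By Kolmogorov's maximal inequality, with probability tending to one as $k_0\to\infty$, we have $\|v(t)-V_k/\beta\|\le\varepsilon$ for all $k$ and all $t\in[t_k,t_{k+1}]$. We work on this event. From now on $x_j,y_j,w_j$ refer to $v(t)$, while $\sigma_j$ and $g_j$ refer to the current iterate. With $d=d(\mathsf x_j,t)$, almost everywhere,
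\begin{equation}\label{eq:ode}
\dot y_j=g_j-y_j+O(\varepsilon),\qquad\dot w_j=-d\,w_j+(d-1)(g_j-y_j)+O(\varepsilon).
\end{equation}

\emph{Step 5: the ring is at rest ahead of the wave.} For $j\ge0$, let $T_j=\max(j-N/2,0)\tau$. We claim that
\begin{equation}\label{eq:rest}
w_j=O(\varepsilon)\ \text{ on }[T_j,j\tau],\qquad y_j\le\bar y+O(\varepsilon)\ \text{ on }I_j.
\end{equation}
While $d=1$, we have $\dot w_j=-w_j+O(\varepsilon)$. For $j<N-n_0$, the first claim thus follows from \eqref{eq:start}. For larger $j$, $d$ has equaled $1$ for at least $(N/2-n_0)\tau$ time units before any $t\in[T_j,j\tau]$, and we take $N$ large.

For the second claim, fix $j$. If $i\le j$ and $T_j\le t<i\tau$, the first claim gives $w_i(t)=O(\varepsilon)$, and so $\sigma_i\le\varepsilon$ for large $\beta$. By Step 2, for all integers $i\le j$ and $t\ge T_j$,
\begin{equation}\label{eq:sub}
\dot y_i\le-y_i+\gamma^my_{i-m}+\sum_{a=1}^m\gamma^a\one\{t\ge(i-a)\tau\}+O(\varepsilon).
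\end{equation}
Put $U_i(t)=\frac12\bar y\,e^{\nu(t-i\tau)}$. We have $1/\mu=1-\gamma+\gamma^m/\mu\le\ln(1/\gamma)+1/m$, so $\gamma^ae^{\nu a\tau}\le2\gamma^{a/2}$ for $a\le m$. Consequently,
\[
\tfrac12\bar y\,(\nu+1-\gamma^me^{\nu m\tau})\ge4\mu\ge\sum_{a=1}^m\gamma^ae^{\nu a\tau}.
\]
Since $\one\{z\ge0\}\le e^{\nu z}$, the functions $U_i$ satisfy the reverse of \eqref{eq:sub} without the error term.

Let $Z=\max_{i\le j}(y_i-U_i)^+$, to which only finitely many $i$ contribute. Then $\dot Z\le-\theta Z+O(\varepsilon)$ almost everywhere on $[T_j,\infty)$. If $j>N/2$, then $Z(T_j)\le K+\varepsilon$ and $j\tau-T_j=N\tau/2$, so $Z=O(\varepsilon)$ on $I_j$ for large $N$. If $j\le N/2$, then already $Z(0)=O(\varepsilon)$ for large $l$. Indeed, $y_i(0)\le c\gamma^{lm/2}+\varepsilon$ for $-lm/2\le i\le j$, and $U_i(0)\ge c$ for $i<-lm/2$. Finally, $U_j\le\frac12\bar ye^{1/2}\le\bar y$ on $I_j$. This proves \eqref{eq:rest}.

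\emph{Step 6: the wave advances.} We show by induction on $j\ge-m$ that
\begin{equation}\label{eq:wave}
w_j(t)\ge w_*\quad\text{for all }t\ge0\text{ in }[(j+i_1)\tau,\ (j+i_1+i_2)\tau].
\end{equation}
For $j<0$, \eqref{eq:start} and \eqref{eq:ode} give $w_j\ge\bar we^{-i_2\tau}-O(\varepsilon)\ge w_*$ on this interval.

Let $j\ge0$. For $i_1\le i\le i_2$, the interval in \eqref{eq:wave} for layer $j-i$ contains $I_j$. So $\sigma_{j-i}\ge1-\varepsilon$ on $I_j$ for large $\beta$. Since the values are nonnegative, \eqref{eq:target} gives $g_j\ge\Gamma-O(\varepsilon)$ there. By \eqref{eq:ode} and \eqref{eq:rest},
\[
\dot w_j\ge-\kappa w_j+(\kappa-1)(\Gamma-\bar y)-O(\varepsilon)\quad\text{on }I_j,\qquad w_j(j\tau)=O(\varepsilon).
\]
Hence $w_j((j+i_1)\tau)\ge\bar w-O(\varepsilon)$. During the next $i_2\tau$ time units $d=1$, so $w_j\ge\bar we^{-i_2\tau}-O(\varepsilon)\ge w_*$. The constants do not depend on $j$, and the induction closes.

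The intervals in \eqref{eq:wave} cover $[0,\infty)$. Therefore $\|V_k-V^*\|\ge\beta(w_*-2\varepsilon)>\beta$ at every iteration after the restart.
\end{proof}

\section{Conclusion}

\texttt{KLC-OPI} converges from any initial estimate under balanced learning rates. With a common rate, the leading term of its value error is free of the state costs and optimal for the scheme up to logarithms. Arbitrary state-dependent Robbins-Monro rates are safe exactly when $\gamma+\dots+\gamma^m\le1$. For $m\ge1/(1-\gamma)$, the tolerable ratio of time-varying rates is $1+\Theta(1-\gamma)$. We have not determined the constant in this statement. For $c_0\le\mu\ll1/(1-\gamma)$, our bounds $1/\gamma$ and $1+c_0/\mu$ also leave the order open. The positive results use the KL structure, and we make no claim about unregularized MDPs.

\end{document}
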